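# A SHARP MOMENT CONDITION FOR ALMOST SURE $L_1$ CONVERGENCE OF THE KERNEL REGRESSION ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract:** For compactly supported regular kernels and deterministic bandwidths with $h_n\to0$ and $nh_n^d\to\infty$, we characterize the integrable response distributions for which the kernel regression estimate converges almost surely in $L_1$, whatever the joint law. The criterion is a series involving Besicovitch covering numbers of the kernel. It shows that $E|Y|<\infty$ does not always suffice, although it gives convergence in probability. Integrability of $|Y|\log\log|Y|$ always suffices, and is optimal for this class of kernels and bandwidths.

*AMS Subject Classification:* Primary 62G08; secondary 60F15, 62G20.

*Key words and phrases:* Kernel estimate; strong universal consistency; moment condition; Besicovitch covering property; counterexample.

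## 1. Introduction

Suppose that $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ are independent and identically distributed in $\mathbb R^d\times\mathbb R$, and that $E|Y|^p<\infty$ for a fixed $p\ge1$. Write $\mu$ for the law of $X$ and $m(x)=E(Y\mid X=x)$. The kernel estimate and its error are

$$m_n(x)=\sum_{i=1}^nW_{ni}(x)Y_i,\qquad W_{ni}(x)=\frac{K_{h_n}(x-X_i)}{\sum_{l=1}^nK_{h_n}(x-X_l)},\qquad J_n=\int|m_n-m|^p\,d\mu,$$

where $K_h(x)=K(x/h)$ and $0/0=0$. Our main interest is in $p=1$. Throughout, the bandwidths are deterministic and satisfy

$$h_n\to0,\qquad nh_n^d\to\infty. \tag{1}$$

The kernel is a compactly supported regular kernel, that is, a Borel function with

$$bI_{[\|x\|\le r]}\le K(x)\le BI_{[\|x\|\le R]} \tag{2}$$

for some positive $b,B,r,R$. Here $\|\cdot\|$ is the maximum norm.

Under these assumptions $EJ_n\to0$ (Devroye and Wagner (1980); see also Spiegelman and Sacks (1980)). For bounded $Y$, Devroye and Krzyżak (1989) proved that $J_n\to0$ almost surely, and that distribution-free weak, strong and complete convergence are all equivalent to (1). Their theorem also covers regular kernels of unbounded support, which are not treated here. In their Remark 2 they consider the condition $E|Y|^{2+\delta}<\infty$ and call for an extension to $E|Y|<\infty$. Complete convergence cannot be extended that far, as it already fails for the sample mean (Erdős (1949)). The question is whether almost sure convergence can.

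Several sufficient conditions have been found since. Zhang (1995) obtained strong $L_1$ consistency from a moment of order greater than one, under conditions on the kernel. With no extra moments, Walk (2002) proved strong $L_2$ consistency for the window kernel and special bandwidth sequences, and Walk (2005) did so for estimates with smooth kernels and the usual bandwidths. Hansmann, Kohler and Walk (2019) extended results of this kind by the method of Etemadi (1981). See also Györfi, Kohler, Krzyżak and Walk (2002, Chapter 23).

We show that the extension to $E|Y|<\infty$ is false in general. We also find the necessary and sufficient condition on the law of $Y$, for each kernel and each bandwidth sequence satisfying (1) and (2).

Let $H\subset(0,\infty)$ be nonempty and let $u>0$. A finite list $x_1,\ldots,x_s$ of points of $\mathbb R^d$ is an *$(H,u)$-family* if every index $i$ has a *witness* $h\in H$ such that

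$$\sum_{j\ne i}K_h(x_i-x_j)<uK_h(x_i). \tag{3}$$

The *Besicovitch number* $\beta(H)\ge1$ is the supremum of the sizes of $(H,1)$-families. It increases with $H$, and $\beta(cH)=\beta(H)$ for $c>0$. Put

$$H_k=\{h_n:2^k\le n<2^{k+1}\},\qquad \beta_k=\beta(H_k).$$

When $K$ is an indicator, an $(H,1)$-family describes windows that all contain the origin, while none contains the center of another. Such configurations go back to Besicovitch (1945); see Le Donne and Rigot (2019) for their role in the differentiation of measures. Related conditions occur for nearest neighbor estimates in metric spaces (Györfi, Pestov, Walk and Weiss (2026)).

**Theorem** (The exact criterion). *Assume (1) and (2). Let $F$ be a distribution on $\mathbb R$ with a finite $p$-th absolute moment. The following are equivalent:*

(A) *$J_n\to0$ almost surely for every law of $(X,Y)$ with $Y\sim F$.*

(B) *$J_n\to0$ almost surely for every such law with $X$ discrete.*

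(C) *For $Y\sim F$ and every $\varepsilon>0$,*

$$\sum_{k=1}^\infty2^kP\big(|Y|^p\log\beta_k>\varepsilon2^k\big)<\infty. \tag{4}$$

*More precisely, let $\Lambda\in[0,\infty]$ be the infimum of the $\varepsilon>0$ for which (4) holds, with $\inf\emptyset=\infty$. Every law with $Y\sim F$ satisfies*

$$\limsup_nJ_n\le C\Lambda\quad\text{almost surely}, \tag{5}$$

*where $C$ depends only on $K$ and $d$. Some law with $Y\sim F$ and discrete $X$ satisfies*

$$\limsup_nJ_n\ge\Lambda/32\quad\text{almost surely}. \tag{6}$$

*If $\sum_k\max H_k<\infty$, the variable $X$ in (6) can be taken bounded.*

Write $\ell(y)=\log(e+y)$, $\ell_2=\ell\circ\ell$ and $\ell_3=\ell\circ\ell_2$.

**Corollary 1** (The optimal moment).

(i) *Under (1) and (2), $E|Y|^p\ell_2(|Y|)<\infty$ implies that $J_n\to0$ almost surely.*

(ii) *In every dimension there is a radial $C^\infty$ kernel satisfying (2) with the following two properties, for each $\alpha\in(0,1/d)$.*

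* (a) *For some sequence $h_n=n^{-\alpha+o(1)}$, statement (A) holds if and only if $E|Y|^p\ell_2(|Y|)<\infty$.*
* (b) *For some nonincreasing sequence $h_n=n^{-\alpha+o(1)}$, and every function $\psi\ge1$ with $\psi(y)=o(\ell_2(y))$ as $y\to\infty$, there is a law with bounded $X$ such that $E|Y|^p\psi(|Y|)<\infty$ and $\limsup_nJ_n=\infty$ almost surely.*

(iii) *If $d=2$ and $K$ is the indicator of $\{(s,t):|s|^{1/2}+|t|^{1/2}\le1\}$, then (i), (a) and (b) hold with $\ell_3$ in place of $\ell_2$.*

**Corollary 2** (Strong universal consistency). *Under (1) and (2), $J_n\to0$ almost surely for all laws with $E|Y|^p<\infty$ if and only if $\sup_k\beta_k<\infty$. A kernel satisfying (2) has this property for all sequences satisfying (1) if and only if $\beta((0,\infty))<\infty$.*

**Remark 1** (Failure of the equivalence). Take $p=1$ and $\psi=1$ in (b). Then $E|Y|<\infty$ and $EJ_n\to0$, but the sequence $J_n$ is unbounded with probability one. The kernel is smooth and compactly supported, the bandwidths are monotone, and $X$ is bounded. By (iii), the same failure occurs for an indicator kernel that is nonincreasing along every ray.

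**Remark 2** (Standard choices). The numbers $\beta_k$ are bounded if $\max H_k/\min H_k$ is bounded, as it is for $h_n=cn^{-\alpha}$. They are also bounded, for any bandwidths, if the sets $\{K\ge c\}$ are convex, as they are for the window and Epanechnikov kernels. In these cases (1), (2) and $E|Y|^p<\infty$ suffice. This remark and the corollaries are proved in the Appendix.

## 2. Proof of the theorem

We may multiply $K$ by a constant, and rescale its argument together with the bandwidths, without changing $m_n$ or $\beta_k$. So assume that $B=r=1$ in (2) and that $R$ is an integer. The letter $C$ denotes constants depending only on $K$ and $d$.

Let $\tau_1<\tau_2<\cdots$ be the arrival times of a unit rate Poisson process independent of the data. We regard $(X_i,Y_i)$ as arriving at time $\tau_i$. The observations with $X_i$ in disjoint sets then form independent Poisson processes. Almost surely, for all large $k$,

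$$2^{k-1}\le\tau_n\le2^{k+2}\qquad(2^k\le n<2^{k+1}). \tag{7}$$

It is enough to prove (5) and (6), since (C) says that $\Lambda=0$.

*The upper bound.* We use the truncation argument of Györfi (1991). Let $\Lambda<\varepsilon<\infty$. Split $Y$ into $Y'=YI_{[|Y|\le M]}$ and $Y''=Y-Y'$, and split $m$ and $m_n$ accordingly. With $Z=|Y''|^p$, the inequalities of Minkowski and Jensen give

$$J_n^{1/p}\le\Big((2M)^{p-1}\int|m_n'-m'|\,d\mu\Big)^{1/p}+\Big(\sum_{i=1}^nZ_i\int W_{ni}\,d\mu\Big)^{1/p}+(EZ)^{1/p}.$$

By the theorem of Devroye and Krzyżak (1989), under (1) and (2) the $L_1(\mu)$ error tends to zero almost surely for every bounded response. This disposes of the first term. By Lemma 2 below, the sum in the second term has upper limit at most $C(EZ+\varepsilon)$ almost surely. Letting $M\to\infty$ and $\varepsilon\downarrow\Lambda$ along sequences proves (5).

*The lower bound.* The idea is to surround a rare, large response with many atoms of $\mu$. One of these is likely to be missed by the sample, although its mass is of order $2^{-k}\log\beta_k$. At a suitable bandwidth, the estimate at that atom is essentially the large response.

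Assume $\Lambda>0$. The series (4) diverges for each $\varepsilon<\Lambda$. Hence there is a positive nondecreasing sequence $\varepsilon_k\to\Lambda$ for which it still diverges with $\varepsilon_k$ in place of $\varepsilon$.

Fix a large constant $\beta_*$, depending only on $b$ and $p$. Since $E|Y|^p<\infty$, the indices with $\beta_k<\beta_*$ contribute a finite amount, and we discard them. For the others put

$$y_k=\Big(\frac{\varepsilon_k2^k}{\log\beta_k}\Big)^{1/p},\qquad q_k=\min\{2^{-k},P(Y>y_k)\}.$$

After replacing $Y$ by $-Y$ if necessary, $\sum2^kq_k=\infty$. Lemma 1(ii) gives $\beta_k=O(k)$, so $y_k\to\infty$.

For $q_k>0$ define the integer $l(k)\ge k$ by $2^{-l(k)-1}<q_k\le2^{-l(k)}$. Among the finitely many $k$ with a given value of $l(k)$, keep only the largest. It carries at least a quarter of their contribution to $\sum2^kq_k$. We obtain a set $\mathcal K$ on which $l$ is injective and

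$$\sum_{k\in\mathcal K}2^{k-l(k)}=\infty. \tag{8}$$

Write $Y=f(\xi)$, with $f$ nonincreasing and $\xi$ uniform on $(0,1)$. The events

$$A_k=\{2^{-l(k)-2}<\xi\le2^{-l(k)-1}\},\qquad k\in\mathcal K,$$

are disjoint, and $Y>y_k$ on $A_k$. They are also disjoint from $A=\{1/2<\xi<3/4\}$, on which $|Y|$ is bounded by a constant $M$.

By Lemma 1(i), for each $k\in\mathcal K$ there is an $(H_k,\beta_k^{-1/2})$-family $x_{k1},\ldots,x_{ks_k}$ with $\beta_k^{1/2}/4\le s_k\le\beta_k$. For $\beta_*$ large, $s_k\ge2$ and $\beta_k^{-1/2}\le b$. Then (3) forces these points to be distinct and nonzero. It also gives $\|x_{ki}\|\le R\max H_k$.

Choose points $a_k$ so that the cubes $\{x:\|x-a_k\|\le3R\max H_k\}$ are disjoint from each other and from $[-1,1]^d$. This can be done within a bounded set if $\sum_k\max H_k<\infty$. Define $X$ as follows:

* $X=a_k$ on $A_k$;
* $X=a_k+x_{ki}$ on a subevent of $A$ of probability $2^{-k}(\log\beta_k)/16$, for $k\in\mathcal K$ and $i\le s_k$;
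* $X=0$ elsewhere.

Since $\sum2^{-k}\beta_k\log\beta_k<\infty$, the subevents can be chosen disjoint once finitely many indices are removed from $\mathcal K$.

Let $\nu_{ki}$ count the observations at $a_k+x_{ki}$ that arrive by time $2^{k+2}$. These are independent Poisson variables with means $(\log\beta_k)/4$. Therefore

$$P(\min_i\nu_{ki}>0)=(1-\beta_k^{-1/4})^{s_k}\le\exp(-\beta_k^{1/4}/4),$$

$$P(\max_i\nu_{ki}>\beta_k^{1/4})\le s_k\exp(-\beta_k^{1/4})\,Ee^{\nu_{k1}}\le\beta_k^2\exp(-\beta_k^{1/4}).$$

For $\beta_*$ large, the two bounds add up to at most $1/2$.

Let $G_k$ be the event that $\min_i\nu_{ki}=0$, that $\max_i\nu_{ki}\le\beta_k^{1/4}$, and that an observation at $a_k$ arrives by time $2^{k-1}$. The $G_k$ are independent, and

$$P(G_k)\ge\tfrac12\big(1-\exp(-2^{k-l(k)-3})\big).$$

By (8) and the Borel–Cantelli lemma, infinitely many of them occur almost surely.

Suppose that $G_k$ and (7) hold. Choose $i$ with $\nu_{ki}=0$, and $n\in[2^k,2^{k+1})$ such that $h_n$ is a witness for $x_{ki}$. At $x=a_k+x_{ki}$, only observations in the cube around $a_k$ receive weight. Those at $a_k$ contribute at least $K_{h_n}(x_{ki})>0$ to the denominator of $m_n(x)$. By (3), all the others together contribute at most $\beta_k^{1/4}\beta_k^{-1/2}K_{h_n}(x_{ki})$. Their responses are bounded in absolute value by $M$, and so is $m(x)$. Thus

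$$m_n(x)-m(x)\ge(1-\beta_*^{-1/4})y_k-2M.$$

Take $\beta_*$ so large that $(1-\beta_*^{-1/4})^p>1/2$. For large $k$, the atom $x$ alone then gives

$$J_n\ge\frac{\log\beta_k}{16\cdot2^k}\cdot\frac{y_k^p}{2}=\frac{\varepsilon_k}{32}.$$

This proves (6). □

## 3. A covering lemma

We will use Mecke's formula (Last and Penrose (2018, Chapter 4)). For a Poisson process $\Pi$ with finite intensity measure $\eta$, and measurable $g\ge0$, it states that

$$E\sum_{\zeta\in\Pi}g(\zeta,\Pi\setminus\zeta)=\int Eg(\zeta,\Pi)\,\eta(d\zeta).$$

Points are counted with multiplicity. The same identity holds for sums over ordered pairs of different points, with both removed from $\Pi$ and with $\eta\times\eta$ in place of $\eta$.

**Lemma 1.** *Let $H\subset(0,\infty)$ be finite and nonempty.*

(i) *If $0<v\le u$, every $(H,u)$-family of size $s$ contains an $(H,v)$-family of size at least $sv/(4u)$.*

(ii) *$\beta(H)$ is at most $C$ times the number of intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, that meet $H$. In particular, (1) implies $\beta_k=O(k)$.*

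(iii) *Let $\Pi$ be a Poisson process on $\mathbb R^d$ with intensity $\gamma\mu$, where $\gamma>0$, and put*

$$\pi_u(x,z)=P\Big(\sum_{\zeta\in\Pi}K_h(x-\zeta)<uK_h(x-z)\text{ for some }h\in H\Big).$$

*Then $\int\pi_u(x,z)\,\mu(dx)\le4u\beta(H)/\gamma$ for all $z$ and all $u\ge1$.*

**Proof.** (i) Fix a witness for each index, and retain the indices independently with probability $v/(2u)$. Given that $i$ is retained, the sum in (3) over the retained indices has mean less than $(v/2)K_h(x_i)$. By Markov's inequality, it is less than $vK_h(x_i)$ with probability at least $1/2$. The retained indices for which this happens form an $(H,v)$-family, of expected size at least $sv/(4u)$.

(ii) Consider the points of an $(H,1)$-family that have a witness in $[2^j,2^{j+1})$. They have norm at most $2R\cdot2^j$, so they lie in $(4R+1)^d$ cubes of side $2^j$. If $s$ of them lie in one cube, (3) gives $(s-1)b<1$. This proves the first assertion. The second follows because $H_k\subset[2^{-(k+1)/d},1]$ for large $k$.

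(iii) Select the points $x\in\Pi$ for which $\sum_{\zeta\in\Pi\setminus x}K_h(x-\zeta)<uK_h(x-z)$ for some $h\in H$. After translation by $-z$ they form an $(H,u)$-family. By (i) with $v=1$, there are at most $4u\beta(H)$ of them. By Mecke's formula, their expected number is $\gamma\int\pi_u(x,z)\,\mu(dx)$. □

## 4. A maximal lemma

**Lemma 2.** *Let $(X_i,Z_i)$ be independent copies of $(X,Z)$, where $Z\ge0$ and $EZ<\infty$. Suppose that $\varepsilon>0$ and $\sum_k2^kP(Z\log\beta_k>\varepsilon2^k)<\infty$. Then*

$$\limsup_n\sum_{i=1}^nZ_i\int W_{ni}\,d\mu\le C(EZ+\varepsilon)\quad\text{almost surely}.$$

**Proof.** Fix $k$ and put $N=2^k$. We treat all $n\in[N,2N)$ together. The main point is to pay only a factor $\beta_k$ for the union over their bandwidths, however many scales these occupy.

*Step 1: Truncation and notation.* Put

$$t_k=\max(1,\log\beta_k),\qquad\bar Z=ZI_{[Z\le\varepsilon N/t_k]},\qquad v_k=E\bar Z^2/N.$$

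The hypotheses give $\sum_k2^kP(Zt_k>\varepsilon2^k)<\infty$. Hence, almost surely for all large $k$, $Z_i=\bar Z_i$ for every $i\le2N$. As in the classical proofs of the strong law,

$$\sum_kv_k\le E\Big(Z^2\sum_{k\ge1:\ \varepsilon2^k\ge Z}2^{-k}\Big)\le2\varepsilon EZ<\infty. \tag{9}$$

Let $\mathcal J$ be the finite set of $j$ for which $H_{kj}=H_k\cap[2^j,2^{j+1})$ is nonempty. For $j\in\mathcal J$, let $\mathcal P_j$ be the partition into the cubes $\theta+2^j(z+[0,1)^d)$, $z\in\mathbb Z^d$. These partitions are nested. The deterministic shift $\theta=\theta_k$ will be chosen in Step 4; the bounds before that step hold for every shift.

For $Q\in\mathcal P_j$, let $Q^*$ be the concentric cube made up of $D=(4R+1)^d$ cubes of $\mathcal P_j$. If $x\in Q$ and $h\in H_{kj}$, then $K_h(x-z)\ge b$ for $z\in Q$, and $K_h(x-z)=0$ for $z\notin Q^*$. Each point lies in $D$ of the sets $Q^*$. Moreover, $\mathcal P_j$ splits into $D$ classes, within each of which the sets $Q^*$ are disjoint.

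We only need cubes $Q$ with $\mu(Q)>0$. Put $u_Q=N\mu(Q)$, and let $\nu(Q)$ count the observations in $Q$ that arrive by time $N/4$. Call $Q$ *sparse* if $\nu(Q)\le u_Q/8$. Since $\nu(Q)$ is Poisson with mean $u_Q/4$, Chernoff's bound gives $P(Q\text{ sparse})\le e^{-u_Q/32}$.

For a Borel set $S$ let $\Gamma(S)=\sum_{\tau_i\le4N}\bar Z_iI_{[X_i\in S]}$. A sparse cube stays sparse when observations are removed. Therefore Mecke's formula yields

$$E\big(I_{[Q\text{ sparse}]}\Gamma(S)\big)\le4Ne^{-u_Q/32}E(ZI_{[X\in S]}), \tag{10}$$

$$E\big(I_{[Q\text{ sparse}]}\Gamma(S)^2\big)\le4Ne^{-u_Q/32}\big(1+4N\mu(S)\big)E(\bar Z^2I_{[X\in S]}). \tag{11}$$

For the sum over pairs in (11) we used $(E\bar ZI_{[X\in S]})^2\le\mu(S)E(\bar Z^2I_{[X\in S]})$.

For $\tau\in[N/2,4N]$ and $h\in H_{kj}$ define

$$W_i(x)=\frac{I_{[\tau_i\le\tau]}K_h(x-X_i)}{\sum_{\tau_l\le\tau}K_h(x-X_l)}.$$

When (7) holds, the weights $W_{ni}$ are of this form. For $x\in Q\in\mathcal P_j$, call $W_i(x)$ *large* if it exceeds $16/(bu_Q)$. We always have $W_i(x)\le\min\{1,1/(b\nu(Q))\}$. Thus

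$$\text{a large weight at a point of }Q\text{ implies }u_Q>16\text{ and }\nu(Q)<u_Q/16. \tag{12}$$

Write $\sum_{i\le n}\bar Z_i\int W_{ni}\,d\mu=\mathrm I+\mathrm{II}+\mathrm{III}$. Here I collects the weights that are not large, II the large weights with $x$ and $X_i$ in the same cube, and III the remaining large weights. Each $X_i$ receives weight from at most $D$ cubes, so

$$\mathrm I\le\frac{16D}{bN}\sum_{i\le2N}Z_i\longrightarrow\frac{32D}{b}EZ\quad\text{almost surely}. \tag{13}$$

*Step 2: The term* II. For $u\in\{1,2,4,\ldots\}$, consider the collection of cubes $Q$, from all the partitions $\mathcal P_j$, with $u\le u_Q<2u$. Its maximal members $S$ are disjoint. No $S$ contains two disjoint members, since $u_S<2u$. So the members inside $S$ form a finite chain, with a smallest element $S^\circ$.

If a member $Q$ of this chain carries a large weight, then $\nu(S^\circ)\le\nu(Q)<u/8$ by (12), so $S^\circ$ is sparse. The chain has at most one member in each $\mathcal P_j$. Consequently, for all $\tau$ and $h$ at once,

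$$\mathrm{II}\le V=\sum_uV_u,\qquad V_u=\frac{2u}{N}\sum_SI_{[S^\circ\text{ sparse}]}\Gamma(S).$$

For fixed $u$ the summands are independent. By (10) and (11),

$$EV_u\le8ue^{-u/32}EZ,\qquad\operatorname{Var}V_u\le16u^2(1+8u)e^{-u/32}v_k.$$

Summing the means and the standard deviations gives $EV\le C\,EZ$ and $\operatorname{Var}V\le Cv_k$. Hence

$$P(V>C\,EZ+\varepsilon)\le Cv_k/\varepsilon^2. \tag{14}$$

*Step 3: The term* III *at one scale.* For $Q\in\mathcal P_j$ let

$$U_Q=\max_{\tau\in[N/2,4N],\ h\in H_{kj}}\ \sum_{i:X_i\in Q^*\setminus Q}\bar Z_i\int_QW_i(x)I_{[W_i(x)\text{ large}]}\,\mu(dx).$$

Put $T_j=\sum_{Q\in\mathcal P_j}U_Q$, so that $\mathrm{III}\le\max_jT_j$. The variable $U_Q$ depends only on the Poisson points with $X_i\in Q^*$. Set

$$\lambda=\frac{t_k}{64\varepsilon},\qquad\sigma_j=\sum_{Q\in\mathcal P_j}E\big(U_Q^2e^{\lambda U_Q}\big).$$

The weights sum to at most one, so $U_Q\le\varepsilon u_Q/t_k$. By (12), we also have $U_Q\le\mu(Q)I_{[Q\text{ sparse}]}\Gamma(Q^*)$. With (10), these bounds give

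$$\lambda U_Q\le u_Q/64,\qquad EU_Q\le4u_Qe^{-u_Q/32}E(ZI_{[X\in Q^*]}). \tag{15}$$

It follows that

$$\lambda E\big(U_Q^2e^{\lambda U_Q}\big)\le\tfrac1{16}u_Q^2e^{-u_Q/64}E(ZI_{[X\in Q^*]}).$$

Summing over $Q$ shows that $ET_j$ and $\lambda\sigma_j$ are at most $C_1EZ$, where $C_1$ depends only on $D$. With $a=C_1EZ+64\varepsilon$, we obtain

$$ET_j\le a,\qquad\lambda\sigma_j\le a,\qquad e^{\lambda a}\ge\beta_k. \tag{16}$$

*Step 4: Summation over the scales.* We claim that $\theta$ can be chosen so that

$$\sum_{j\in\mathcal J}\sigma_j\le C\beta_kv_k. \tag{17}$$

If $W_i(x)$ is large at $x\in Q$, then $W_i(x)>1/u_Q$. So $x$ belongs to the set $B_{iQ}$ of points of $Q$ at which

$$\sum_{l\ne i:\ N/4<\tau_l\le N/2}K_h(x-X_l)<u_QK_h(x-X_i)\quad\text{for some }h\in H_k.$$

By the Cauchy–Schwarz inequality, (12), and $\sum_iW_i\le1$,

$$U_Q^2\le\mu(Q)I_{[Q\text{ sparse}]}\sum_{i:\ \tau_i\le4N,\ X_i\in Q^*\setminus Q}\bar Z_i^2\,\mu(B_{iQ}).$$

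Sparseness is determined by the arrivals in $(0,N/4]$, and it persists when the $i$-th point is removed. Apart from $X_i$, the set $B_{iQ}$ involves only the arrivals in $(N/4,N/2]$. Mecke's formula, independence of these two time intervals, and the first bound in (15) give

$$E\big(U_Q^2e^{\lambda U_Q}\big)\le4u_Qe^{-u_Q/64}E\Big(\bar Z^2I_{[X\in Q^*\setminus Q]}\int_Q\pi_{u_Q}(x,X)\,\mu(dx)\Big).$$

Here $\pi_u$ is as in Lemma 1(iii), with $H=H_k$ and $\gamma=N/4$.

Since $\pi_u$ increases with $u$, every function $ue^{-u/64}\pi_u$ is bounded by

$$\pi=\sum_{l=1}^\infty le^{-(l-1)/64}\pi_l.$$

This function does not depend on $\theta$, and Lemma 1(iii) gives $\sup_z\int\pi(x,z)\,\mu(dx)\le C\beta_k/N$.

Let $Q_j(x)$ be the cube of $\mathcal P_j$ containing $x$. Let $L_\theta(x,z)$ count the $j\in\mathcal J$ with $z\in Q_j(x)^*\setminus Q_j(x)$. We have shown that

$$\sum_j\sigma_j\le4E\Big(\bar Z^2\int L_\theta(x,X)\pi(x,X)\,\mu(dx)\Big). \tag{18}$$

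We now use the familiar device of averaging over shifts of the dyadic grid. Let $\theta$ be uniform on $[0,2^{\max\mathcal J})^d$. For $x\ne z$, the partition $\mathcal P_j$ separates $x$ from $z$ with probability at most $d\|x-z\|2^{-j}$. Also, $z\in Q_j(x)^*$ requires $\|x-z\|2^{-j}\le2R+1$. Summing a geometric series, we find that the average of $L_\theta(x,z)$ is at most $2d(2R+1)$. For $x=z$ it is zero. So the average of the right side of (18) is at most $C\beta_kv_k$, and some $\theta$ satisfies (17).

*Step 5: Conclusion.* Let $T$ be the sum of the $U_Q$ over one of the $D$ classes of $\mathcal P_j$. Its summands are independent. The function

$$\varphi(x)=e^x-1-x=x^2\int_0^1(1-s)e^{sx}\,ds$$

is nonnegative on $\mathbb R$. For $x\ge0$ it is increasing and satisfies $x^2e^{x/2}/8\le\varphi(x)\le x^2e^x$. Hence

$$Ee^{\lambda U_Q}\le\exp\big(\lambda EU_Q+\lambda^2E(U_Q^2e^{\lambda U_Q})\big).$$

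Multiplying these bounds and using (16),

$$E\varphi(\lambda(T-ET))=Ee^{\lambda(T-ET)}-1\le e^{\lambda^2\sigma_j}-1\le\lambda^2\sigma_je^{\lambda a}.$$

Since $\varphi(4\lambda a)\ge2\lambda^2a^2e^{2\lambda a}$, Markov's inequality and (16) yield

$$P(T>5a)\le\frac{\sigma_je^{-\lambda a}}{2a^2}\le\frac{\sigma_j}{2a^2\beta_k}.$$

Now sum over the classes and over $j$. The factor $\beta_k$ in (17) cancels, leaving

$$P(\max_jT_j>5Da)\le Cv_k/a^2. \tag{19}$$

By (9), the bounds (14) and (19) are summable in $k$. The Borel–Cantelli lemma and (13) complete the proof. □

## 5. Appendix: Proofs of the corollaries and of Remark 2

We begin with two constructions.

*Monotone bandwidths.* Fix $\alpha\in(0,1/d)$. Suppose that finite sets $H^{(l)}$ and positive integers $k_l$, given for all large $l$, satisfy

$$k_{l+1}\ge2k_l,\qquad|H^{(l)}|\le2^{k_l},\qquad\max H^{(l)}/\min H^{(l)}\le2^{\alpha k_l/l}. \tag{20}$$

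Rescale $H^{(l)}$ to have maximum $2^{-\alpha k_l}$. Starting at $n=2^{k_l}$, let $h_n$ run through it in decreasing order. Put $h_1=1$, and $h_n=\min(h_{n-1},n^{-\alpha})$ for all other $n$.

By (20), this sequence is nonincreasing, and

$$n^{-\alpha(1+1/l)}\le h_n\le2^\alpha n^{-\alpha}\qquad(2^{k_l}\le n<2^{k_{l+1}}).$$

So $h_n=n^{-\alpha+o(1)}$, and $\beta_{k_l}\ge\beta(H^{(l)})$.

*Responses with $\Lambda=\infty$.* Let $1\le k(1)<k(2)<\cdots$ be indices with $\beta_{k(i)}>1$. Let $Y$ take the value $w_i=(i2^{k(i)}/\log\beta_{k(i)})^{1/p}$ on disjoint events of probability $2^{-k(i)}$, and let $Y=0$ otherwise. The term of index $k(i)$ in (4) is at least one when $i>\varepsilon$. Thus

$$\Lambda=\infty,\qquad E|Y|^p\psi(|Y|)=\sum_i\frac{i\,\psi(w_i)}{\log\beta_{k(i)}}. \tag{21}$$

**Proof of Corollary 1.** As $z\to\infty$, the sum of $2^k$ over the $k$ with $\varepsilon2^k<z\ell(k)$ is of exact order $z\ell_2(z)$. Hence, for each $\varepsilon>0$,

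$$\sum_k2^kP\big(|Y|^p\ell(k)>\varepsilon2^k\big)<\infty\iff E|Y|^p\ell_2(|Y|)<\infty. \tag{22}$$

The same holds with $(\ell_2,\ell_3)$ in place of $(\ell,\ell_2)$. Since $\beta_k=O(k)$, part (i) follows from the Theorem.

For (ii), let $K(x)=\kappa(|x|)$, where $|\cdot|$ is the Euclidean norm. Take $\kappa\ge0$ infinitely differentiable, constant near zero, and positive exactly on $[0,1/4)\cup(1,2)$. For a unit vector $e_1$, put

$$x_i=(1+4^{-s})4^ie_1,\qquad1\le i\le s.$$

Then $K(x_i/4^i)>0$. The ratio $|x_i-x_j|/4^i$ lies in $[3/4,1)$ for $j<i$ and exceeds $3$ for $j>i$. So the left side of (3) vanishes at $h=4^i$, and $\beta(\{4,\ldots,4^s\})\ge s$.

Taking $s=\lfloor\sqrt k/2\rfloor$, we obtain for large $k$ a set $\tilde H_k$ with

$$|\tilde H_k|\le k,\qquad\max\tilde H_k/\min\tilde H_k\le2^{\sqrt k},\qquad\log\beta(\tilde H_k)\ge c\,\ell(k), \tag{23}$$

where $c>0$.

For (a), let $H_k$ be $\tilde H_k$ rescaled to have maximum $2^{-\alpha k}$, for all large $k$. Then $h_n=n^{-\alpha+o(1)}$, and $\log\beta_k$ is of exact order $\ell(k)$. Now apply (22) and the Theorem.

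For (b), use the monotone construction with $k_l=4^l$ and $H^{(l)}=\tilde H_{k_l}$. For fixed $i$, the $i$-th term in (21) tends to zero as $k(i)\to\infty$ through the values $k_l$, because $w_i\to\infty$ and $\ell_2(w_i)\sim\log k(i)$. Choose the $k(i)$ successively so that this term is at most $2^{-i}$. Then $E|Y|^p\psi(|Y|)<\infty$ and $\Lambda=\infty$. Since $\sum_k\max H_k<\infty$, (6) holds with a bounded $X$.

For (iii), it suffices to prove (23) with $\ell_2(k)$ in place of $\ell(k)$, and to prove that (1) implies $\beta_k=O(\log k)$. The preceding arguments then apply with one more logarithm. (Related nonconvex balls that violate the Besicovitch property appear in Le Donne and Rigot (2016).) Write $\delta(x)=|\rho|^{1/2}+|\eta|^{1/2}$ for $x=(\rho,\eta)$. With $u=1$, condition (3) reads

$$\delta(x_i)\le\sqrt h<\delta(x_i-x_j)\quad\text{for all }j\ne i.$$

For the lower estimate, take $x_i=(\rho_i,\eta_i)=(3^{4^i},9^{-i})$, $1\le i\le s$. For $i<j$,

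$$\sqrt{\rho_j}-\sqrt{\rho_j-\rho_i}\le\frac{\rho_i}{\sqrt{\rho_j}}\le3^{-4^i}<\frac{3^{-i}}2<\sqrt{\eta_i-\eta_j}-\sqrt{\eta_j}.$$

Hence $\delta(x_i-x_j)>\delta(x_j)>\delta(x_i)$. So the numbers $\delta(x_i)^2$ are witnesses, and they lie in $[1,4\cdot3^{4^s}]$. The choice $s=\lfloor(\log_4k)/4\rfloor$ gives the required version of (23).

For the upper estimate, rescale so that $\min H=1$, and consider the points of an $(H,1)$-family in one of the eight octants. By symmetry, write them as $x_i=(\rho_i,\eta_i)$ with $0\le\eta_i\le\rho_i$. If $x_i\le x_j$ coordinatewise for some $i\ne j$, then $\delta(x_j-x_i)\le\delta(x_j)$, which is excluded. So we can order the points with $\rho_i$ increasing and $\eta_i$ decreasing.

Put $g=\max(1,\rho_1)$. The number $\max(1,\delta(x_i)^2)$ also satisfies (3), and it lies in $[g,32g]$ when $\rho_i\le8g$. By Lemma 1(ii), at most $C$ points have $\rho_i\le8g$.

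For the other points, $\delta(x_{i+1}-x_i)>\sqrt{\rho_{i+1}}$ and $\eta_i\le g$ give

$$\sqrt g>\sqrt{\rho_{i+1}}-\sqrt{\rho_{i+1}-\rho_i}\ge\frac{\rho_i}{2\sqrt{\rho_{i+1}}}.$$

Thus the numbers $z_i=\rho_i/(4g)$ satisfy $z_{i+1}>z_i^2$ and $2<z_i\le\max H$. There are at most $C\ell_2(\max H)$ of them. We conclude that $\beta(H)\le C\ell_2(\max H/\min H)$ for every finite $H$. Under (1), this gives $\beta_k=O(\log k)$. □

**Proof of Corollary 2.** If $\beta_k$ is bounded, (4) follows from $E|Y|^p<\infty$. Otherwise choose $k(i)$ with $\log\beta_{k(i)}\ge i^3$, and apply (21) with $\psi=1$, followed by (6). This proves the first assertion.

For the second, note that $\beta_k\le\beta((0,\infty))$. If the latter is infinite, there are finite sets $H^{(l)}$ with $\beta(H^{(l)})\ge l$. Condition (20) holds when $k_l$ grows fast enough. The monotone construction then gives a sequence that satisfies (1) and has unbounded $\beta_k$. □

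**Proof of Remark 2.** The first claim follows from Lemma 1(ii). For the second we adapt the cone argument of Stone (1977), in the normalization of Section 2. An $(H,1)$-family with at least two points does not contain the origin. Cover $\{\|x\|=1\}$ by finitely many sets of diameter at most $1/R$, and consider the points of the family in the cone over one of them.

Let $x_i$ be one of largest norm, with witness $h$, so that $\|x_i\|\le Rh$. Any other point in the cone can be written as $x_j=s(x_i-hz)$, where $s=\|x_j\|/\|x_i\|\le1$ and $\|z\|\le1$. Then $(x_i-x_j)/h=(1-s)x_i/h+sz$. Convexity of the level sets gives

$$K_h(x_i-x_j)\ge\min\{K_h(x_i),b\}\ge bK_h(x_i).$$

By (3), the cone contains fewer than $1+1/b$ points of the family. Hence $\beta((0,\infty))<\infty$. □

## References

Besicovitch, A.S. (1945). A general form of the covering principle and relative differentiation of additive functions. *Proc. Cambridge Philos. Soc.* **41**, 103–110.

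Devroye, L. and A. Krzyżak (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *J. Statist. Plann. Inference* **23**, 71–82.

Devroye, L. and T.J. Wagner (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* **8**, 231–239.

Erdős, P. (1949). On a theorem of Hsu and Robbins. *Ann. Math. Statist.* **20**, 286–291.

Etemadi, N. (1981). An elementary proof of the strong law of large numbers. *Z. Wahrsch. Verw. Gebiete* **55**, 119–122.

Györfi, L. (1991). Universal consistencies of a regression estimate for unbounded regression functions. In: G. Roussas, Ed., *Nonparametric Functional Estimation and Related Topics.* Kluwer, Dordrecht, 329–338.

Györfi, L., M. Kohler, A. Krzyżak and H. Walk (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

Györfi, L., V.G. Pestov, H. Walk and R. Weiss (2026). On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896.

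Hansmann, M., M. Kohler and H. Walk (2019). On the strong universal consistency of local averaging regression estimates. *Ann. Inst. Statist. Math.* **71**, 1233–1263.

Last, G. and M. Penrose (2018). *Lectures on the Poisson Process.* Cambridge University Press, Cambridge.

Le Donne, E. and S. Rigot (2016). Remarks about the Besicovitch covering property in Carnot groups of step 3 and higher. *Proc. Amer. Math. Soc.* **144**, 2003–2013.

Le Donne, E. and S. Rigot (2019). Besicovitch covering property on graded groups and applications to measure differentiation. *J. Reine Angew. Math.* **750**, 241–297.

Spiegelman, C. and J. Sacks (1980). Consistent window estimation in nonparametric regression. *Ann. Statist.* **8**, 240–246.

Stone, C.J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5**, 595–645.

Walk, H. (2002). Almost sure convergence properties of Nadaraya–Watson regression estimates. In: M. Dror, P. L'Ecuyer and F. Szidarovszky, Eds., *Modeling Uncertainty.* Kluwer, Boston, 201–223.

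Walk, H. (2005). Strong universal consistency of smooth kernel regression estimates. *Ann. Inst. Statist. Math.* **57**, 665–685.

Zhang, S.L. (1995). Strong consistency of regression function estimates. *Kybernetika* **31**, 375–384.
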